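# Kernel and quasi-kernel polynomials from random starting vectors and the pseudospectra of non-Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeros and lemniscates of GMRES and QMR polynomials have long been used to estimate pseudospectra, on the strength of numerical evidence. This paper supplies a theory for exact arithmetic and complex Gaussian starting vectors. Let $A$ be any $N\times N$ matrix with $\|A\|_2\le1$. Consider the steps $n$ between a large multiple of $\log N$ and $N$ for which the capacity of the $e^{-n}$-pseudospectrum is bounded below. It is shown that, with high probability, the Ritz values of both the Arnoldi and the nonsymmetric Lanczos process are distributed according to the equilibrium measure of this pseudospectrum, up to any prescribed error. The exceptions are a set of steps whose logarithmic measure is bounded independently of $A$ and $N$. If $\|A^{-1}\|_2$ is bounded, the same law holds for the zeros of the GMRES polynomial, and the Green function of the pseudospectrum describes its lemniscates and its convergence rate. For QMR, these conclusions are proved when a pseudospectrum is, in addition, a spectral set with a subexponential constant. For nondiagonal banded Toeplitz matrices with bounded inverses, all four results hold whenever $\log N\ll n\ll N$.

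*Keywords:* Non-Hermitian matrices; pseudospectra; kernel polynomials; quasi-kernel polynomials; Ritz values; nonsymmetric Lanczos process; equilibrium measure; random starting vectors.

## 1. Introduction

Each step of a Krylov subspace method produces a polynomial that carries information about the matrix. For the Arnoldi process [1] and the Lanczos process [17], its zeros are the Ritz values. For GMRES [20] it is a kernel polynomial, and Freund [10] identified its counterpart for QMR [11] as a quasi-kernel polynomial. For Hermitian and unitary matrices, potential theory describes the Ritz values and the convergence rates in terms of the eigenvalue distribution [2,13,16].

For nonnormal matrices the eigenvalues cannot play this role, since every spectrum is compatible with arbitrary Arnoldi Ritz values [8]. Nachtigal, Reichel and Trefethen [18] observed that GMRES lemniscates resemble boundaries of pseudospectra instead; see also [25,26]. Freund [10, Section 7.2] then ran GMRES and QMR on a Toeplitz matrix with random starting vectors, and he obtained similar zeros and lemniscates from both. This is surprising. The Lanczos polynomials behind QMR minimize no norm, and a suitable left starting vector makes them essentially arbitrary [12].

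To our knowledge, neither observation has been proved for general matrices. Pseudospectra give upper bounds for GMRES [9,26], and Driscoll, Toh and Trefethen [7] discuss their use in potential-theoretic estimates of the convergence rate. Precise results exist for special models, such as GMRES on shifted Ginibre matrices [5] and the related Padé approximants of random power series [6]. The classical theory of extremal polynomials [3,23] determines them only outside the underlying set. It does not locate their zeros when that set has interior, and it does not apply to indefinite bilinear forms.

In this paper, we show that the pseudospectrum seen at step $n$ is the one of level $e^{-n}$. The main theorem applies at steps $n\gg\log N$ where the capacity of this set is bounded below and changes little when the exponent is multiplied by a constant. For every matrix, the second condition can fail only on a bounded number of scales. At the remaining steps, the normalized logarithms of the Arnoldi and Lanczos polynomials are close to the equilibrium potential, both outside and inside the pseudospectrum. No assumption on eigenvectors is needed. The corresponding result for GMRES requires a bound on $\|A^{-1}\|_2$, and the one for QMR also requires a spectral set condition.

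All four cases rest on one device. A rational function of a Gaussian vector is rarely much smaller than its gradient, and the gradients of Krylov polynomials with respect to the starting vectors can be bounded from below.

Section 2 contains the setting and the main results. Sections 3 and 4 collect deterministic and probabilistic estimates. We treat Arnoldi and GMRES in Section 5, and Lanczos and QMR in Section 6. Section 7 gives examples, and Section 8 lists some limitations.

We write $\mathscr P_n$ for the complex polynomials of degree at most $n$ in the variable $\lambda$, and $\|f\|_K=\max_K|f|$. The Euclidean vector and matrix norms are denoted by $\|\cdot\|_2$. We set $D=\{|z|\le3\}$, and $d^2z$ is area measure. Exact arithmetic is assumed throughout.

## 2. Krylov polynomials and pseudospectra

### 2.1. The setting

Let $A\in\mathbb C^{N\times N}$ with $N\ge2$ be scaled so that $\|A\|_2\le1$. Let $r_0$ and $s_0$ be independent vectors with independent standard complex Gaussian entries. Put
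$$\langle f,h\rangle=(h(A)r_0)^{\mathrm H}f(A)r_0,\qquad \|f\|=\|f(A)r_0\|_2,\qquad L(f)=s_0^{\mathrm T}f(A)r_0 .$$
We study four polynomials.

- The *Arnoldi polynomial* $\pi_n$ minimizes $\|f\|$ among monic $f$ of degree $n$.
- The *GMRES polynomial* $\psi_n^{\mathrm G}$ minimizes $\|f\|$ among $f\in\mathscr P_n$ with $f(0)=1$.
- The *Lanczos polynomial* $\phi_n$ is monic of degree $n$, with $L(\phi_nf)=0$ for all $f\in\mathscr P_{n-1}$.
- The *QMR polynomial* $\psi_n^{\mathrm Q}$ is the quasi-kernel polynomial of the basis $\phi_j/\|\phi_j\|$, without look-ahead.

By [10, Theorem 3.2],
$$\psi_n^{\mathrm Q}(z)=\frac{S(z)}{S(0)},\qquad S(z)=\sum_{j=0}^n\frac{\overline{\phi_j(0)}\,\phi_j(z)}{\|\phi_j\|^2}.\tag{2.1}$$

For $0<\varepsilon\le1$, the pseudospectrum
$$\Lambda_\varepsilon=\{z:\sigma_{\min}(A-zI)\le\varepsilon\}$$
is a compact subset of $\{|z|\le2\}$. The function $z\mapsto\sigma_{\min}(A-zI)$ is 1-Lipschitz.

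For a measure $\nu$, set $U^\nu(z)=\int\log|z-x|\,d\nu(x)$. If $K$ is compact with logarithmic capacity $\operatorname{cap}K>0$, then $\mu_K$ denotes its equilibrium measure and $g_K=U^{\mu_K}-\log\operatorname{cap}K$ its Green function. For $K=\Lambda_{\exp(-n)}$ we abbreviate these to $\mu_n$ and $g_n$.

### 2.2. Regular steps

**Definition 2.1.** Let $0<\gamma,\delta\le1$ and $M=9+2\log(5/\gamma)$. An integer $n$ with
$$\delta^{-1}\log(2N/\gamma)\le n\le N\tag{2.2}$$
is called *$(\gamma,\delta)$-regular* for $A$ if
$$\operatorname{cap}\Lambda_{\exp(-Mn)}\ge\gamma\quad\text{and}\quad \operatorname{cap}\Lambda_{\exp(-\delta n)}\le e^{\delta}\operatorname{cap}\Lambda_{\exp(-Mn)} .$$

**Proposition 2.2.** *Let $\mathscr E$ be the set of $n$ in the range (2.2) that satisfy $\operatorname{cap}\Lambda_{\exp(-n)}\ge\gamma$ but are not $(\gamma,\delta)$-regular. Then, for every $A$ and $N$,*
$$\sum_{n\in\mathscr E}\frac1n\le\Big(1+\frac1\delta\log\frac2\gamma\Big)\Big(1+\log\frac M\delta\Big).$$

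**Proof.** The function $\kappa(t)=\operatorname{cap}\Lambda_{\exp(-t)}$ is nonincreasing and at most 2. If $n_0$ is the least $n\in\mathscr E$ with $\kappa(Mn)<\gamma$, then all such $n$ lie in $[n_0,Mn_0]$.

Among the other elements of $\mathscr E$, let $n_1$ be the least, and let $n_{i+1}$ be the least one exceeding $Mn_i/\delta$. The intervals $[\delta n_i,Mn_i]$, $i\ge1$, are disjoint. On each of them $\log\kappa$ drops by more than $\delta$ and stays at least $\log\gamma$. Hence there are at most $\delta^{-1}\log(2/\gamma)$ of them. The intervals $[n_i,Mn_i/\delta]$, $i\ge0$, cover $\mathscr E$, and each contributes at most $1+\log(M/\delta)$ to the sum. □

For comparison, the sum of $1/n$ over the whole range (2.2) is asymptotic to $\log N$.

### 2.3. Main results

**Theorem 2.3.** *For each $\gamma\in(0,1]$ there are $\delta_0,C>0$ with the following property. Let $\|A\|_2\le1$, let $\delta\le\delta_0$, and let $n$ be $(\gamma,\delta)$-regular for $A$. Then, with probability at least $1-e^{-\delta n}$, the four polynomials are well defined and the following statements hold.*

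*(a) For $\chi=\pi_n$ and for $\chi=\phi_n$,*
$$\int_D\Big|\frac1n\log|\chi(z)|-U^{\mu_n}(z)\Big|\,d^2z\le C\delta^{1/2}.\tag{2.3}$$

*(b) Suppose that $\|A^{-1}\|_2\le1/\gamma$. Then $\psi=\psi_n^{\mathrm G}$ and its relative residual norm $\rho_n=\|\psi(A)r_0\|_2/\|r_0\|_2$ satisfy*
$$\Big|\frac1n\log\rho_n+g_n(0)\Big|\le C\delta^{1/2},\qquad \int_D\Big|\frac1n\log\frac{|\psi(z)|}{\rho_n}-g_n(z)\Big|\,d^2z\le C\delta^{1/4}.\tag{2.4}$$
*Moreover, $|\psi|\le e^{C\delta n}\rho_n$ on $\Lambda_{\exp(-Mn)}$.*

*(c) Suppose that $\|A^{-1}\|_2\le1/\gamma$ and that*
$$\|f(A)\|_2\le e^{\delta n}\|f\|_{\Lambda_{\exp(-Mn)}}\quad\text{for all }f\in\mathscr P_n.\tag{2.5}$$
*Then the conclusions of (b) also hold for $\psi=\psi_n^{\mathrm Q}$.*

Condition (2.5) holds if $A$ has an eigenvector matrix with condition number at most $e^{\delta n}$. In Section 7 it is verified for large banded Toeplitz matrices, including defective ones.

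**Corollary 2.4.** *On the event of Theorem 2.3, let $z_i$ be the zeros, with multiplicities, of any of the four polynomials whose hypotheses are met. For every $C^2$ function $f$ supported in $D$,*
$$\Big|\frac1n\sum_if(z_i)-\int f\,d\mu_n\Big|\le C\delta^{1/4}\max|\Delta f| .$$
*In cases (b) and (c), let $0<\eta<\tau$. Then the following inclusions hold in $D$ outside a set of area at most $C\delta^{1/4}/\eta$:*
$$\{g_n\le\tau-\eta\}\subset\{|\psi|\le e^{\tau n}\rho_n\}\subset\{g_n\le\tau+\eta\}.$$

**Proof.** For the first claim, use (2.3) or (2.4) together with $\int f\,d\nu=(2\pi)^{-1}\int U^\nu\Delta f\,d^2z$ and $\int\Delta f\,d^2z=0$. The second claim follows from (2.4) by Markov's inequality. □

Sections 3–6 contain the proof of Theorem 2.3.

## 3. Deterministic estimates

### 3.1. Preliminaries

We use the following facts from potential theory [21, Chapters I–III].

The measure $\mu_K$ is supported on $\partial K$. The function $g_K$ is nonnegative and subharmonic. It vanishes at interior points of $K$, and on all of $K$ up to a set that is null for every measure of finite energy. For $f\in\mathscr P_j$ whose coefficient of $\lambda^j$ is $f_j$,
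$$|f(z)|\le\|f\|_Ke^{jg_K(z)}\quad(z\in\mathbb C),\qquad |f_j|(\operatorname{cap}K)^j\le\|f\|_K.\tag{3.1}$$

Write $I(\nu,\nu')=-\int U^\nu d\nu'$ and $I(\nu)=I(\nu,\nu)$. This form is positive definite on compactly supported real measures of finite energy and total mass zero. We denote the associated norm by $\|\cdot\|_*$. If $\nu$ is a probability measure of finite energy on $K$, then $I(\nu,\mu_K)=-\log\operatorname{cap}K$, and so
$$I(\nu-\mu_K,\mu_K)=0,\qquad I(\nu)=-\log\operatorname{cap}K+\|\nu-\mu_K\|_*^2.\tag{3.2}$$

We also need the principle of domination [21, Theorem II.3.2]. Let $\nu$ be a compactly supported probability measure of finite energy, and let $f\in\mathscr P_n$. If $n^{-1}\log|f|\le U^\nu+\text{const}$ holds $\nu$-almost everywhere, then it holds everywhere.

Now fix a regular $n$, and set
$$\varepsilon=e^{-\delta n},\quad K^+=\Lambda_\varepsilon,\quad K^-=\Lambda_{\exp(-Mn)},\quad \mu^\pm=\mu_{K^\pm},\quad c=\operatorname{cap}K^-,\quad g=g_{K^-}.$$
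Then $\gamma\le c\le2$, and $g\le\log(5/\gamma)$ on $D$. By (3.2), $\|\mu^--\mu^+\|_*^2\le\delta$.

Constants $C$ depend only on $\gamma$. We write $X\lesssim Y$ for $X\le e^{C\delta n}Y$, and $X\approx Y$ if also $Y\lesssim X$. By (2.2), we have $\varepsilon\le\gamma/(2N)$, $n\ge2$ and $1/n\le\delta$. Thus $\lesssim$ absorbs constants and fixed powers of $n$, $N$ and $1/\varepsilon$.

Let $m$ be area measure on $D$. If $\|A^{-1}\|_2\le1/\gamma$, we add a unit mass at $0$ to $m$; in that case $K^+$ does not meet $\{|z|<\gamma/2\}$. For nonnegative functions on $D$, we write
$$X\succeq_\theta Y\quad\text{if}\quad\int\log^+(Y/X)\,dm\le C\theta n ,$$
where the integrand is zero if $Y=0$. Such relations can be chained and multiplied. When $m$ has its mass at $0$, they imply $X(0)\ge e^{-C\theta n}Y(0)$.

**Lemma 3.1.** *Probability measures $\nu,\nu'$ of finite energy on $K^+$ satisfy*
$$\int|U^\nu-U^{\nu'}|\,dm\le C\|\nu-\nu'\|_* .$$
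*With area measure on $D$ in place of $m$, this holds for such measures on $\{|z|\le2\}$.*

**Proof.** Let $\omega_t$ be the uniform probability measure on $|z|=t$, and put $u=U^\nu-U^{\nu'}$. Then $\int u\,d\omega_3=0$. Subtract a multiple of $\omega_3$ from the measure $\operatorname{sign}(u)\,d^2z$ on $D$ to make its total mass zero. The resulting measure has bounded energy, so the Cauchy–Schwarz inequality bounds $\int_D|u|\,d^2z$. For the mass at $0$, apply the same inequality to $u(0)=\int u\,d(\omega_{\gamma/2}-\omega_3)$. □

Since $K^-\subset\Lambda_{\exp(-n)}\subset K^+$, Lemma 3.1 and (3.2) give
$$\int\big(|U^{\mu_n}-U^{\mu^-}|+|g_n-g|\big)\,dm\le C\sqrt\delta .$$
It therefore suffices to prove Theorem 2.3 with $\mu^-$ and $g$ in place of $\mu_n$ and $g_n$.

### 3.2. Polynomials in $A$

**Lemma 3.2.** *For arbitrary $0<\varepsilon\le1$, every polynomial $f$ and every $z\in\mathbb C$,*
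$$\|f(A)\|_2\le256\,\varepsilon^{-2}\|f\|_{\Lambda_{\varepsilon/4}},\qquad \|f\|_{\Lambda_{\varepsilon/4}}\le8\varepsilon^{-1}\|(\lambda-z)f\|_{\Lambda_{\varepsilon/2}} .$$

**Proof.** Choose a real $(8/\varepsilon)$-Lipschitz function $\omega$ that equals 1 on $\Lambda_{\varepsilon/8}$ and 0 outside $\Lambda_{\varepsilon/4}$. The Cauchy–Pompeiu formula gives
$$f(A)=-\frac1\pi\int\bar\partial\omega(x)\,f(x)\,(xI-A)^{-1}d^2x .$$
The integration extends over a set of area at most $4\pi$, on which the resolvent has norm at most $8/\varepsilon$. This proves the first bound.

For the second, let $x\in\Lambda_{\varepsilon/4}$. The estimate for $|f(x)|$ is immediate if $|x-z|\ge\varepsilon/8$. Otherwise the circle of radius $\varepsilon/8$ about $z$ lies in $\Lambda_{\varepsilon/2}$ and encloses $x$, and the maximum principle applies. □

### 3.3. A comparison polynomial

The polynomial in part (b) below must be small enough on $\Lambda_{\varepsilon/2}$ to offset the growth that (3.1) permits there.

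**Lemma 3.3.** *(a) For arbitrary $0<\varepsilon\le1$ and $k\ge1$, there is a monic $f$ of degree $k$ with*
$$\|f(A)\|_2\le2048\,\varepsilon^{-3}(\operatorname{cap}\Lambda_\varepsilon)^k.$$

*(b) In the setting of Section 3.1, there is a monic $q$ of degree $n-1$ with*
$$|q|e^{ng}\lesssim c^n\ \text{ on }\Lambda_{\varepsilon/2},\qquad |q|\succeq_{\sqrt\delta}c^ne^{ng}.\tag{3.3}$$

**Proof.** Given distinct $x_1,\dots,x_k\in\Lambda_{\varepsilon/2}$, let $\nu$ be the average of the uniform probability measures on the circles $|x-x_i|=\varepsilon/2$. It is supported in $\Lambda_\varepsilon$. Put
$$a=\frac1{k(k-1)}\sum_{i\ne j}\log|x_i-x_j|\le\log4 .$$
Subharmonicity gives $-k^2I(\nu)\ge k(k-1)a+k\log(\varepsilon/2)$. Hence
$$a\le-I(\nu)+k^{-1}\log(8/\varepsilon).\tag{3.4}$$
We write $q_i=\prod_{j\ne i}(\lambda-x_j)$.

(a) Take $k+1$ points that maximize $a$. Then $\|q_i\|_{\Lambda_{\varepsilon/2}}=|q_i(x_i)|$, and these numbers have geometric mean $e^{ka}$. By (3.4) and (3.2), one of them is at most $8\varepsilon^{-1}(\operatorname{cap}\Lambda_\varepsilon)^k$. Now apply Lemma 3.2.

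(b) Take $n$ points that maximize $a+2b$, where $b=n^{-1}\sum_ig(x_i)$. The maximum exists by upper semicontinuity. Comparison with Fekete points of $K^-\subset\Lambda_{\varepsilon/2}$ shows that $a+2b\ge\log c$.

Put $d=\|\nu-\mu^+\|_*$. By (3.4), (3.2) and regularity,
$$a\le\log c-d^2+C\delta .$$
Since $g$ is subharmonic and $\int g_{K^+}d\nu=0$, (3.2) also yields
$$b\le\int(g-g_{K^+})\,d\nu=\log\frac{\operatorname{cap}K^+}{c}-I(\mu^--\mu^+,\nu-\mu^+)\le\delta+d\sqrt\delta .$$
These three inequalities imply $d\le C\sqrt\delta$ and $a+b\le\log c+C\delta$.

By maximality, $|q_i|e^{(n-1)g}$ attains its maximum over $\Lambda_{\varepsilon/2}$ at $x_i$. These $n$ maxima have geometric mean $e^{(n-1)(a+b)}\lesssim c^n$. So some $q=q_i$ satisfies the first relation in (3.3).

For $z\in D$,
$$\log|q(z)|\ge nU^\nu(z)-\log5-\sum_j\log^+\frac{\varepsilon}{2|z-x_j|}.$$
The last sum has $m$-integral at most $n\varepsilon^2\le1$. Since $\|\nu-\mu^-\|_*\le C\sqrt\delta$ and $U^{\mu^-}=\log c+g$, Lemma 3.1 gives the second relation. □

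## 4. Two probabilistic estimates

We first show that a random vector detects the pseudospectrum for all polynomials in $\mathscr P_{2n}$ simultaneously.

**Lemma 4.1.** *With probability at least $1-4\varepsilon^5$, we have $\|r_0\|_2,\|s_0\|_2\le\varepsilon^{-3}$ and*
$$\|f\|_{K^-}\lesssim\|f\|\quad(f\in\mathscr P_{2n}),\qquad |L(f)|\lesssim\|f\|\lesssim\|f\|_{\Lambda_{\varepsilon/4}}\quad(\text{all polynomials }f).\tag{4.1}$$

**Proof.** Let $x_0,\dots,x_{2n}$ be Fekete points of $K^-$. Their Lagrange polynomials are bounded by 1 on $K^-$. Hence $\|f\|_{K^-}\le2\varepsilon^{-1}\max_i|f(x_i)|$ for $f\in\mathscr P_{2n}$.

Choose unit vectors $y_i$ with $\|y_i^{\mathrm H}(A-x_iI)\|_2\le e^{-Mn}$. Outside an event of probability at most $(2N+2n+1)\varepsilon^6\le4\varepsilon^5$, the stated bounds on $r_0,s_0$ hold and $|y_i^{\mathrm H}r_0|\ge\varepsilon^3$ for all $i$. The second part of (4.1) then follows from Lemma 3.2.

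For the first part, write
$$f(A)-f(x_i)I=(A-x_iI)\,\frac1{2\pi \mathrm i}\oint_{|t|=3}\frac{f(t)}{t-x_i}(tI-A)^{-1}dt .$$
By (3.1), the second factor on the right has norm at most $\frac32(5/\gamma)^{2n}\|f\|_{K^-}$. Multiplying by $y_i^{\mathrm H}$ and $r_0$, and using the definition of $M$, we obtain
$$\|f\|_{K^-}\le2\varepsilon^{-4}\|f\|+3\varepsilon^{-7}e^{-9n}\|f\|_{K^-}.$$
The last coefficient is at most $3e^{-2n}<\frac12$. □

We work on this event from now on. In particular, $r_0,\dots,A^{2n}r_0$ are linearly independent, $\|r_0\|_2\approx1$, and $\|q\|\lesssim c^n$. By (3.1), for $j\le2n$ and $f\in\mathscr P_j$,
$$|f(z)|\lesssim\|f\|e^{jg(z)},\qquad |f_j|c^j\lesssim\|f\|.\tag{4.2}$$
The last assertion of Theorem 2.3(b) follows from (4.1), for both GMRES and QMR.

For a function $R$ of $x\in\mathbb C^N$, let $\nabla R$ be its gradient in the $2N$ real coordinates. Let $\partial_uR$ and $\bar\partial_uR$ be the Wirtinger derivatives of $\tau\mapsto R(x+\tau u)$ at $\tau=0$. Both have modulus at most $\|\nabla R\|_2\|u\|_2$. Estimates like the next one are familiar from the study of polynomial threshold functions; see, e.g., [15].

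**Lemma 4.2.** *Let $x$ be a standard complex Gaussian vector in $\mathbb C^N$. For $z\in D$, let $R_z$ be a rational function of its real coordinates, measurable in $z$, with numerator and denominator of degree at most $Cn^2$. Then, with probability at least $1-\varepsilon^5$,*
$$|R_z|\succeq_\delta\|\nabla R_z\|_2 .$$
*In particular, $\|\nabla R\|_2\lesssim|R|$ if $R$ does not depend on $z$.*

**Proof.** Put $W_z=\|\nabla R_z\|_2/|R_z|$, with $W_z=0$ if $R_z$ vanishes identically. Fix all real coordinates except one, say $t$. The logarithmic derivative in $t$ is a sum of at most $Cn^2$ terms $\pm(t-w)^{-1}$. The density of $t$ is at most 1, so $\mathbb E|t-w|^{-1/2}\le5$ for all $w\in\mathbb C$. Subadditivity of the square root gives $\mathbb EW_z^{1/2}\le CNn^2$.

By Fubini's theorem and Markov's inequality, $\int W_z^{1/2}dm\lesssim1$ with the stated probability. Jensen's inequality then gives $\int\log(1+W_z^{1/2})\,dm\le C\delta n$. □

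We shall apply this lemma eight times. As functions of $r_0$, we use $\pi_n(z)$, $\pi_{n+1}(z)$ and $\psi_n^{\mathrm G}(z)$. As functions of $s_0$ with $r_0$ fixed, we use $\phi_n(z)$, $S(z)$, and the scalars $h_{n-1}$, $h_n$, $B$ of Section 6. Cramer's rule gives the degree bound in each case. The total failure probability is at most $12\varepsilon^5\le\varepsilon$.

## 5. Arnoldi and GMRES polynomials

### 5.1. A lower bound for minimizing polynomials

Let $\chi$ be $\pi_n$, $\pi_{n+1}$ or $\psi_n^{\mathrm G}$. It has least norm in a fixed translate of $\mathscr V=\lambda^\ell\mathscr P_{j-1}$, where $(\ell,j)=(0,n)$, $(0,n+1)$ or $(1,n)$, respectively. Thus $\chi\perp\mathscr V$. Put $\beta=\langle\lambda^{j+\ell},\chi\rangle$.

**Proposition 5.1.** *Let $\theta=\delta$ or $\theta=\sqrt\delta$. If $|\beta|\ge e^{-C\theta n}c^n\|\chi\|$, then*
$$|\chi(z)|\succeq_{\sqrt\theta}|z|^{2\ell}\,\|\chi\|\,e^{ng(z)} .$$

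**Proof.** *Step 1: the gradient.* Let $k_z\in\mathscr V\subset\mathscr P_n$ be the reproducing kernel, so that $\langle f,k_z\rangle=f(z)$ for $f\in\mathscr V$. Apply $\bar\partial_u$, with respect to $r_0$, to the identity $\langle\chi,f\rangle=0$ for fixed $f\in\mathscr V$. This gives
$$\langle\bar\partial_u\chi,f\rangle=-(f(A)u)^{\mathrm H}\chi(A)r_0 .$$
Since $\bar\partial_u\chi\in\mathscr V$, the left side equals $\bar\partial_u\chi(z)$ when $f=k_z$.

For $\zeta\in\partial K^+$, take $u=(\zeta I-A)^{-1}r_0$, so that $\|u\|_2\lesssim1$. Define
$$E(\zeta)=(\chi(A)r_0)^{\mathrm H}A^\ell(\zeta I-A)^{-1}r_0 .$$
Write $k_z=\lambda^\ell\tilde k$. The polynomial $\lambda^\ell(\tilde k(\lambda)-\tilde k(\zeta))/(\zeta-\lambda)$ belongs to $\mathscr V$ and is orthogonal to $\chi$. Hence $|\bar\partial_u\chi(z)|=|\tilde k(\zeta)E(\zeta)|$. As $|\zeta|\le2$,
$$|k_z(\zeta)E(\zeta)|\lesssim\|\nabla\chi(z)\|_2\quad\text{for all }\zeta\in\partial K^+.\tag{5.1}$$

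*Step 2: $E$ is large on most of the boundary.* Orthogonality gives $E(\zeta)=\beta\zeta^{-j-1}+\cdots$ at infinity. Thus $E(\zeta)=\beta p(\zeta)/\det(\zeta I-A)$, with $p$ monic of degree $N-j-1$. We have $U^{\mu^+}\ge\log\operatorname{cap}K^+$ everywhere. Equality holds at the eigenvalues, which are interior points of $K^+$. Therefore
$$\int\log|E|\,d\mu^+\ge\log|\beta|-(j+1)\log\operatorname{cap}K^+\ge\log\|\chi\|-C\theta n .$$
On the other hand, $|E|\lesssim\|\chi\|$ on $\partial K^+$. By Markov's inequality, the compact set
$$F=\{\zeta\in\partial K^+:|E(\zeta)|\ge e^{-n\sqrt\theta}\|\chi\|\}$$
has $\mu^+(F)=1-t$ with $t\le C\sqrt\theta$. We choose $\delta_0$ so small that $t\le\frac12$.

*Step 3: the kernel is large on $F$.* Write $\mu^+=(1-t)\mu'+\nu$, where $\mu'$ is the normalized restriction of $\mu^+$ to $F$. On $F$ we have $U^\nu\le t\log4$, and hence $U^{\mu'}\ge\log c-Ct$. The principle of domination gives
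$$|f(z)|\le\|f\|_F\exp\big(n(U^{\mu'}(z)-\log c+Ct)\big)\qquad(f\in\mathscr P_n,\ z\in\mathbb C).$$
The difference $U^{\mu'}-U^{\mu^+}=(tU^{\mu^+}-U^\nu)/(1-t)$ has $L^1(m)$ norm at most $Ct$. By Lemma 3.1, that of $U^{\mu^+}-U^{\mu^-}$ is at most $C\sqrt\delta$. Thus
$$\|k_z\|_F\succeq_{\sqrt\theta}k_z(z)\,e^{-ng(z)} .$$
Finally, $k_z(z)=\max_{0\ne f\in\mathscr V}|f(z)|^2/\|f\|^2$. Taking $f=\lambda^\ell q$ and using (3.3), we get $k_z(z)\succeq_{\sqrt\delta}|z|^{2\ell}e^{2ng(z)}$.

Maximizing (5.1) over $\zeta\in F$ now shows that $\|\nabla\chi(z)\|_2\succeq_{\sqrt\theta}|z|^{2\ell}\|\chi\|e^{ng(z)}$. Lemma 4.2 completes the proof. □

### 5.2. Arnoldi

Let $\chi=\pi_j$ with $j\in\{n,n+1\}$. By (4.2) and minimality,
$$c^n\lesssim\|\pi_j\|\le\|\lambda^{j-n+1}q\|\lesssim c^n .$$
Here $\beta=\|\pi_j\|^2$, so Proposition 5.1 applies with $\theta=\delta$. Together with (4.2), it gives
$$|\pi_j|\succeq_{\sqrt\delta}c^ne^{ng},\qquad|\pi_j|\lesssim c^ne^{ng}\ \text{ on }D.\tag{5.2}$$
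This proves Theorem 2.3(a) for $\pi_n$.

### 5.3. GMRES

Let $\|A^{-1}\|_2\le1/\gamma$ and $\psi=\psi_n^{\mathrm G}$. By (4.2) at $z=0$ and by (3.3),
$$e^{-ng(0)}\lesssim\|\psi\|\le\frac{\|q\|}{|q(0)|}\le e^{-ng(0)+Cn\sqrt\delta}.\tag{5.3}$$
This is the first estimate in (2.4).

For $f\in\mathscr P_n$ we have $\langle f,\psi\rangle=f(0)\|\psi\|^2$. Consequently,
$$\beta=\langle\lambda^{n+1}-\pi_{n+1},\psi\rangle=-\pi_{n+1}(0)\|\psi\|^2 .$$
By (5.2) at $z=0$ and (5.3), Proposition 5.1 applies with $\theta=\sqrt\delta$. The factor $|z|^2$ contributes only $O(1/n)$ to the area integral in (2.4), and (4.2) provides the matching upper bound. This proves Theorem 2.3(b).

The same polynomial $q$ bounds the ideal GMRES value $\min\{\|f(A)\|_2:f\in\mathscr P_n,\ f(0)=1\}$. Under the hypotheses of (b), this value therefore exceeds $\rho_n$ by a factor of at most $e^{Cn\sqrt\delta}$. For unrestricted matrices and steps, the ratio can be arbitrarily large [24].

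## 6. Lanczos and QMR polynomials

In this section $r_0$ is fixed, and derivatives refer to $s_0$. Since $r_0,\dots,A^{2n}r_0$ are independent, the moments $L(1),\dots,L(\lambda^{2n})$ can be prescribed freely by the choice of $s_0$. Their Hankel determinants are therefore nonzero polynomials in $s_0$. Almost surely, $\phi_0,\dots,\phi_n$ exist uniquely and $h_j=L(\phi_j^2)\ne0$ for $j\le n$.

### 6.1. Lanczos

The following lemma replaces the missing minimization property.

**Lemma 6.1.** *For $j=n-1$ and $j=n$,*
$$\|\phi_j\|_{K^-}\approx c^n,\qquad|h_j|\approx c^{2n},\qquad\|q\phi_j\|_{\Lambda_{\varepsilon/2}}\lesssim c^{2n}.$$

**Proof.** Since $\partial_v\phi_j\in\mathscr P_{j-1}$, orthogonality gives $\partial_vh_j=v^{\mathrm T}\phi_j(A)^2r_0$. Hence $\|\phi_j^2\|\le\|\nabla h_j\|_2\lesssim|h_j|$ by Lemma 4.2. Using (4.1), (3.1) and (3.3), we obtain
$$\|\phi_j\|_{K^-}^2\lesssim\|\phi_j^2\|\lesssim|h_j|=|L(\lambda^{j-n+1}q\phi_j)|\lesssim\|q\phi_j\|_{\Lambda_{\varepsilon/2}}\lesssim c^n\|\phi_j\|_{K^-}.$$
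Since also $\|\phi_j\|_{K^-}\ge c^j$, all three claims follow. □

In particular, $|\phi_n|\lesssim c^ne^{ng}$. For the lower bound, consider the Christoffel–Darboux kernel
$$\kappa_z(\lambda)=\sum_{i=0}^{n-1}\frac{\phi_i(z)\phi_i(\lambda)}{h_i}=\frac{\phi_n(\lambda)\phi_{n-1}(z)-\phi_{n-1}(\lambda)\phi_n(z)}{h_{n-1}(\lambda-z)} .$$
It satisfies $L(f\kappa_z)=f(z)$ for $f\in\mathscr P_{n-1}$. By (4.1) and Lemmas 3.2 and 6.1,
$$|q(z)|=|L(q\kappa_z)|\lesssim\|(\lambda-z)q\kappa_z\|_{\Lambda_{\varepsilon/2}}\lesssim|\phi_n(z)|+|\phi_{n-1}(z)|.\tag{6.1}$$

Next, differentiate $L(\phi_nf)=0$ for fixed $f\in\mathscr P_{n-1}$, and then put $f=\kappa_z$. The result is
$$\partial_v\phi_n(z)=-v^{\mathrm T}\phi_n(A)\kappa_z(A)r_0 .$$
The coefficient of $\lambda^{2n-1}$ in $\phi_n\kappa_z$ is $\phi_{n-1}(z)/h_{n-1}$. Thus (4.2) and Lemma 6.1 give
$$|\phi_{n-1}(z)|\lesssim\|\phi_n\kappa_z\|\le\|\nabla\phi_n(z)\|_2 .$$
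Inserting this in (6.1) and applying Lemma 4.2, we find $|\phi_n|\succeq_\delta|q|$. By (3.3),
$$|\phi_n|\succeq_{\sqrt\delta}c^ne^{ng}.\tag{6.2}$$
This completes the proof of Theorem 2.3(a).

### 6.2. QMR

Assume the hypotheses of Theorem 2.3(c). By (2.5), Lemma 6.1 and (4.2),
$$\|\phi_{n-1}\|\approx\|\phi_n\|\approx c^n.\tag{6.3}$$
Applying (4.2) to each term of (2.1) gives
$$|S(z)|\lesssim e^{ng(0)+ng(z)},\qquad\|S\|\lesssim e^{ng(0)}.\tag{6.4}$$
It remains to exclude cancellation in the sum $S$. We do so by varying $s_0$ in a direction that changes only its last term.

Let $v=\overline{\pi_{2n-1}(A)r_0}/\|\pi_{2n-1}\|$. Replacing $s_0$ by $s_0+\tau v$ leaves $L$ unchanged on $\mathscr P_{2n-2}$ and adds $\tau\|\pi_{2n-1}\|$ to $L(\lambda^{2n-1})$. Hence $\phi_0,\dots,\phi_{n-1}$ are unchanged, while $\phi_n$ becomes
$$\phi_n-\tau\alpha\phi_{n-1},\qquad\alpha=\|\pi_{2n-1}\|/h_{n-1}.$$
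By (4.2) and Lemma 6.1, $|\alpha|\gtrsim1$.

Put
$$\xi=\phi_n(0)\phi_{n-1}-\phi_{n-1}(0)\phi_n,\qquad B=\langle\xi,\phi_n\rangle .$$
The polynomial $\xi$ does not change with $\tau$. Direct differentiation gives
$$\bar\partial_vS(z)=\frac{\overline{\alpha B}}{\|\phi_n\|^4}\,\phi_n(z),\qquad\bar\partial_vB=-\bar\alpha\,\langle\xi,\phi_{n-1}\rangle.\tag{6.5}$$

Set $w=|\phi_n(0)|+|\phi_{n-1}(0)|$, which is positive by (6.2). The second identity in (6.5) and Lemma 4.2 imply $|\langle\xi,\phi_{n-1}\rangle|\lesssim|B|$. Therefore
$$\|\xi\|^2=\overline{\phi_n(0)}\,\langle\xi,\phi_{n-1}\rangle-\overline{\phi_{n-1}(0)}\,B\lesssim w|B| .$$
By (4.2), $c^n|\phi_{n-1}(0)|\lesssim\|\xi\|$. The triangle inequality and (6.3) then give $c^n|\phi_n(0)|\lesssim\|\xi\|$ as well. Thus $c^nw\lesssim\|\xi\|$, and so $|B|\gtrsim c^{2n}|\phi_n(0)|$.

The first identity in (6.5) now yields $\|\nabla S(z)\|_2\gtrsim c^{-2n}|\phi_n(0)\phi_n(z)|$. By Lemma 4.2 and (6.2),
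$$|S(z)|\succeq_{\sqrt\delta}e^{ng(0)+ng(z)}.\tag{6.6}$$
At $z=0$, (6.4) and (6.6) give $|n^{-1}\log S(0)-2g(0)|\le C\sqrt\delta$. With (4.2) and (6.4), it follows that
$$e^{-ng(0)}\lesssim\|\psi_n^{\mathrm Q}\|=\frac{\|S\|}{S(0)}\le e^{-ng(0)+Cn\sqrt\delta}.$$
This and the two bounds on $|S(z)|$ prove (2.4) for QMR. The proof of Theorem 2.3 is complete. □

## 7. Examples

### 7.1. Matrices with a limiting pseudospectrum

**Theorem 7.1.** *Let $K$ be a compact subset of the closed unit disk with connected complement, positive capacity and continuous Green function. Let $\|A_N\|_2\le1$, and let $n=n(N)\le N$ satisfy $n/\log N\to\infty$. Suppose that, for every fixed $t>0$, the sets $\Lambda_{\exp(-tn)}(A_N)$ eventually lie in each neighborhood of $K$, and that their capacities tend to $\operatorname{cap}K$. Then the following statements hold almost surely.*

*(a) The zero counting measures of $\pi_n$ and $\phi_n$, divided by $n$, converge weakly to $\mu_K$.*

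*(b) If $\limsup\|A_N^{-1}\|_2<\infty$, the same holds for $\psi=\psi_n^{\mathrm G}$ and $\psi=\psi_n^{\mathrm Q}$. For both methods, $\rho_n^{1/n}\to e^{-g_K(0)}$. For each $\tau>0$, the set $\{|\psi|\le e^{\tau n}\rho_n\}$ eventually contains $K$, and the area within $D$ of its symmetric difference with $\{g_K\le\tau\}$ tends to zero.*

The sets $\{g_K\le\tau\}$ decrease to $K$ as $\tau\downarrow0$.

**Proof.** Fix $\gamma<\operatorname{cap}K$. In case (b), take it so small that $\|A_N^{-1}\|_2\le1/\gamma$ for large $N$. For each fixed $\delta$, the step $n$ is $(\gamma,\delta)$-regular for large $N$.

Let $V$ be a small compact neighborhood of $K$. Its capacity tends to $\operatorname{cap}K$ as $V$ shrinks. Comparing both $K$ and $\Lambda_{\exp(-tn)}$ with $V$, by (3.2) and Lemma 3.1, we see that the Green function of $\Lambda_{\exp(-tn)}$ converges to $g_K$ in $L^1(D)$.

We use Hartogs' lemma in the following form [14, Section 3.2]: if subharmonic functions $u_k$ converge in $L^1_{\mathrm{loc}}$ to a continuous function $u$, then $\limsup\max_V(u_k-u)\le0$ on compact sets $V$. Choose $V$ with $\max_Vg_K<\delta/4$. Then $\max_Vg_{K^-}<\delta/4$ for large $N$. Lemma 3.2 at the level $e^{-\delta n/4}$, followed by (3.1), gives
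$$\|f(A_N)\|_2\le256\,e^{\delta n/2}\|f\|_V\le256\,e^{3\delta n/4}\|f\|_{K^-}\qquad(f\in\mathscr P_n).$$
Hence (2.5) holds for large $N$.

The probabilities $e^{-\delta n}$ are summable in $N$. Apply Theorem 2.3 and the Borel–Cantelli lemma along a sequence $\delta\to0$. This gives almost sure convergence of the normalized logarithms in $L^1(D)$, and with it the claims on zeros and areas. The inclusion of $K$ follows from Hartogs' lemma. Finally, in case (b) the functions $g_n$ are harmonic on a fixed disk about $0$, so $g_n(0)\to g_K(0)$. □

### 7.2. Banded Toeplitz matrices

Let $a(z)=\sum_{|k|\le b}a_kz^k$ be nonconstant, scaled so that $|a|\le1$ on the unit circle $\mathbb T$. Let $A_N=[a_{i-j}]_{i,j=1}^N$. Let $K$ be the union of $a(\mathbb T)$ and the bounded components of its complement. The relation between this curve and the pseudospectra of $A_N$ was studied in [19].

**Corollary 7.2.** *If $n/\log N\to\infty$ and $n/N\to0$, then the conclusion of Theorem 7.1(a) holds. If, in addition, $a$ has no zero on $\mathbb T$ and has winding number zero about the origin, then so do the conclusions of Theorem 7.1(b).*

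**Proof.** The set $K$ is a nondegenerate continuum, so it has positive capacity and $g_K$ is continuous. The finite section theorem [4, Chapter 2] states that $\limsup\|(A_N-zI)^{-1}\|_2<\infty$ whenever $a-z$ has no zero on $\mathbb T$ and has winding number zero. This gives the bound on $A_N^{-1}$ in (b). It also applies to every $z\notin K$. Since $\sigma_{\min}(A_N-zI)$ is 1-Lipschitz in $z$, compactness shows that $\Lambda_{\exp(-tn)}$ eventually lies in any neighborhood of $K$.

It remains to bound the capacity from below. Put $k=\lfloor(N-1)/(2b)\rfloor$. For $f\in\mathscr P_k$, column $kb+1$ of $f(A_N)$ contains all Laurent coefficients of $f\circ a$. Hence $\|f\|_K\le\sqrt N\,\|f(A_N)\|_2$. By (3.1) and Lemma 3.3(a),
$$(\operatorname{cap}K)^k\le2048\sqrt N\,e^{3tn}\big(\operatorname{cap}\Lambda_{\exp(-tn)}\big)^k .$$
Take $k$th roots and use $n=o(N)$. □

The Grcar matrix used in [10, Section 7.2] has, up to scaling, the symbol $-z+1+z^{-1}+z^{-2}+z^{-3}$. Its zeros are those of the Pisot polynomial $z^4-z^3-z^2-z-1$. Three lie inside $\mathbb T$ and one lies outside, so the winding number is zero.

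Thus, for $\log N\ll n\ll N$, the GMRES and QMR zeros for this matrix have the same limit distribution, on the outer boundary of the symbol curve. The eigenvalues instead accumulate on the Schmidt–Spitzer set [22], which plays no role in the result.

### 7.3. An exceptional step

The exceptional set in Proposition 2.2 cannot be dispensed with. Let $A$ be the cyclic shift and $n=\lfloor N/2\rfloor$. Then $\Lambda_{\exp(-n)}$ consists of disks of radius $e^{-n}$ about the $N$th roots of unity. On their boundaries, $|z^N-1|=(1+o(1))Ne^{-n}$. The capacity therefore tends to $e^{-1/2}$, and $g_n(0)\to\frac12$.

However, for any residual polynomial of degree less than $N$, the mean of $|\psi|^2$ over the eigenvalues is at least 1. If $x_i$ are the coordinates of $r_0$ in an orthonormal eigenvector basis, then $1\ge\rho_n\ge\min|x_i|/\max|x_i|$ for GMRES. Thus $n^{-1}\log\rho_n\to0$ in probability, and the first estimate in (2.4) fails for small $\delta$.

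## 8. Concluding remarks

At regular steps, the equilibrium measure of the $e^{-n}$-pseudospectrum describes the Ritz values obtained from complex Gaussian starting vectors, for any matrix. To this accuracy, the three-term Lanczos recurrence gives the same information as the Arnoldi process. With a bound on $\|A^{-1}\|_2$, the law extends to GMRES. With (2.5) as well, it extends to QMR, which establishes an asymptotic form of the agreement observed in [10].

We do not know whether (2.5) can be removed; it enters only through (6.3). Section 5 uses complex directions in an essential way, so real starting vectors are not covered. The equilibrium measure depends only on the outer boundary of a pseudospectrum, and the results give no information about its holes. Finally, the constants are too large to give numerical predictions at the size $N=200$ of the original experiment, and rounding errors have not been considered.
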